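# Pathwise differentiability for Metropolis–Hastings via interpolated coin flips

Claude

*Autonomous unpublished manuscript*

## Abstract

The accept–reject step makes a Metropolis–Hastings chain discontinuous in its parameters. Differentiable versions of annealed importance sampling therefore remove this step, and lose the invariance of the target. We show that it can be kept. For chains with Gaussian proposals, we construct a weighted sample whose mean is exactly the law of the chain and which, with the seed fixed, is a locally Lipschitz function of the parameters. With Barker's acceptance rule it is infinitely differentiable. Under a standard drift condition, the sampler evaluates $1+\varepsilon$ Hastings ratios per step in expectation, however long it runs, and the pathwise gradient of a $K$-step average is unbiased with variance $O(1/(\varepsilon K))$. This trade-off is optimal. For annealed importance sampling we obtain a differentiable estimate of the Metropolis-adjusted variational bound, whose gap and mean squared score error are both $O(1/K)$, including for multimodal targets.

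## 1 Introduction

Markov chains are often placed inside learning objectives. A main example is annealed importance sampling (AIS), which turns a chain into a lower bound on the log marginal likelihood (Neal, 2001). One would like to train the model and the sampler by fixing the random seed and backpropagating through the chain. The Metropolis–Hastings (MH) correction prevents this. A small change of the parameters can reverse an acceptance decision and make the trajectory jump, and the pathwise derivative misses these jumps.

The usual response is to delete the correction (Salimans et al., 2015; Geffner and Domke, 2021; Zhang et al., 2021), so that the transitions no longer preserve their targets. Another is to keep the discontinuous sampler and build a separate gradient estimator for it (Thin et al., 2021; Arya et al., 2024). Neither answers the question of whether the corrected chain itself can be simulated differentiably, without bias and at constant overhead. Following both outcomes of every decision would restore continuity, but produces $2^K$ trajectories in $K$ steps.

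We answer this question positively for Gaussian proposals, which include random-walk Metropolis and the Metropolis-adjusted Langevin algorithm (MALA). We interpolate each threshold comparison across a narrow random window, in a way that preserves its mean (Section 3.1). A trajectory then occasionally splits into weighted branches, and shared proposals let the branches merge again (Section 3.2). The resulting sampler is exact, and has polynomial cost and gradient variance without any ergodicity assumption (Theorem 3.3). Under a drift condition, its cost per step is bounded uniformly in time and its derivatives converge at the Monte Carlo rate (Theorem 3.4). Proposition 3.5 gives a matching lower bound, and Corollary 3.6 treats AIS. Appendix A compares these results with earlier work, and Appendix C contains the proofs.

## 2 Background

Section 2.1 fixes the class of chains and the assumptions. Section 2.2 recalls the AIS bound.

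### 2.1 Metropolis–Hastings chains

**Transitions.** The parameter $\theta$ ranges over an open ball $\Theta\subset\mathbb R^n$ and is often omitted from the notation. The initial state $X_0\in\mathbb R^d$ has moments of all orders, and its law does not depend on $\theta$. At step $k$, from state $x$, the chain proposes
$$y\sim q_k(x,\cdot)=\mathcal N\big(m_k(\theta,x),\sigma_k(\theta)^2I\big)$$
and accepts with probability $a_k(x,y)=\alpha(z_k(\theta,x,y))$. Here $z_k$ is the logarithm of the Hastings ratio, and
$$\alpha(z)=\min\{1,e^z\}\quad\text{(Metropolis)}\qquad\text{or}\qquad \alpha(z)=(1+e^{-z})^{-1}\quad\text{(Barker)}.$$
We write $P_k$ for the transition kernel and $(X_k)$ for the chain.

**Definition 2.1 (Tame family).** A family of measurable functions $g_k(\theta,x)$ is *tame* if each is $C^\infty$ in $\theta$ and, for every multi-index $r$ including $0$, there is $C$ such that $|\partial_\theta^r g_k(\theta,x)|\le C(1+|x|)^C$ for all $k,\theta,x$.

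Throughout, $m_k$, $\log\sigma_k$ and $z_k$ are tame. No continuity in $x$ is required, so indicator functions are tame.

**Derivatives.** All derivatives $\partial^r$ are taken in $\theta$. With Barker's rule, every multi-index is called *admissible*. With the Metropolis rule, those with $|r|\le1$ are admissible, and we apply the chain rule with the convention $\partial\log a_k=\mathbf 1\{z_k<0\}\,\partial z_k$. Along any line in $\Theta$ this gives the true derivative almost everywhere.

**Definition 2.2 (Drift condition).** The kernels satisfy the *drift condition* if there are $\lambda\in(0,1)$, $b>0$ and a measurable, locally bounded $V\ge1$, growing faster than every polynomial, such that $\mathbb EV(X_0)<\infty$ and
$$P_kV\le\lambda V+b\qquad\text{for all }k,\theta .$$

### 2.2 Annealed importance sampling

Let $\pi_0$ be a fixed base distribution and $\ell(\theta,x)$ a tame function such that $Z(\theta)=\pi_0(e^{\ell})$ is bounded on $\Theta$. Let $\pi_\beta\propto e^{\beta\ell}\pi_0$ for $\beta\in[0,1]$. AIS draws $X_0\sim\pi_0$ and uses at step $k$ a kernel that leaves $\pi_{k/K}$ invariant. The exponential of $K^{-1}\sum_{k<K}\ell(\theta,X_k)$ has mean $Z(\theta)$ (Neal, 2001). By Jensen's inequality,
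$$L_K(\theta):=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\ell(\theta,X_k)\le\log Z(\theta).$$

## 3 Theoretical contributions

### 3.1 Interpolated coins

A coin of bias $p$ is usually simulated as $\mathbf 1\{U<p\}$ with $U$ uniform. We reveal only a short window containing $U$, and record the conditional probability of heads.

Fix a width $0<\delta\le1/(20d)$. Fix also an even $C^\infty$ function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For $j\ge0$ put
$$\chi_j(u)=\chi\big(\delta^{-1}\log(1/u)-j\big),\qquad \kappa_j=\int_0^1\chi_j,\qquad \underline u_j=e^{-\delta(j+1)},\qquad\overline u_j=e^{-\delta(j-1)} .$$
The $\chi_j$ sum to one on $(0,1]$, and $\chi_j$ is supported in $[\underline u_j,\overline u_j]$.

**Definition 3.1 (Interpolated coin).** A *coin* is a random index $J$ with $\mathbb P(J=j)=\kappa_j$. Its *value* at bias $p\in(0,1]$ is
$$c_J(p)=\frac1{\kappa_J}\int_0^p\chi_J(u)\,du .$$
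At bias $p$ the coin is *tails* if $p<\underline u_J$, *heads* if $p>\overline u_J$, and *open* otherwise.

The value is $0$ on tails and $1$ on heads, and its mean is $p$. The coin is open with probability at most $5\delta p$ (Lemma C.1).

### 3.2 Measure-valued chains from interpolated coins

The seed $\omega_k$ of step $k$ consists of an acceptance coin $J_k$ and, for each coordinate $i\le d$, a sequence of *trials* $(W_{k,i,l},J_{k,i,l})_{l\ge1}$. Each trial is a standard Cauchy variable together with a coin. All these variables and $\omega_0:=X_0$ are independent. The same seed is used for every state $x$ and every $\theta$.

**Proposal.** We generate each coordinate by rejection sampling. With $m$ the $i$-th coordinate of $m_k(\theta,x)$ and $\sigma=\sigma_k(\theta)$, let
$$p(w)=\frac{1+w^2}{4(1+m^2+\sigma^2)}\exp\Big(-\frac{(w-m)^2}{2\sigma^2}\Big). \tag{1}$$
Writing $w=m+\sigma\xi$ and using $\xi^2e^{-\xi^2/2}\le1$ shows that $0<p\le1/2$. The product of $p$ and the Cauchy density is proportional to the $\mathcal N(m,\sigma^2)$ density.

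Evaluate the coin of trial $l$ at bias $p(W_{k,i,l})$, call its value $c_l$, and stop at the first heads. The *list* of coordinate $i$ consists of the $W_{k,i,l}$ up to and including that trial whose coins are not tails. Entry $W_{k,i,l}$ receives weight $c_l\prod_{l'<l}(1-c_{l'})$, and these weights sum to one. The set $\mathcal Y_k(x)$ of *candidates* is the Cartesian product of the $d$ lists, with product weights $Q_k(x,y)$.

**Definition 3.2 (Interpolated chain).** Define the random Markov kernels
$$A_k(x,\cdot)=\sum_{y\in\mathcal Y_k(x)}Q_k(x,y)\Big[c_{J_k}\big(a_k(x,y)\big)\,\mathbf e_y+\Big(1-c_{J_k}\big(a_k(x,y)\big)\Big)\mathbf e_x\Big],$$
where $\mathbf e_y$ is the unit mass at $y$. The *interpolated chain* is $\mu_0=\mathbf e_{X_0}$, $\mu_k=\mu_{k-1}A_k$.

**Cost.** Let $\Phi_k(x)$ contain the candidates for which the acceptance coin is not tails, together with $x$ if that coin is not heads for some candidate. The algorithm stores weights on the sets
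$$S_0=\{X_0\},\qquad S_k=\Phi_k(S_{k-1}):=\bigcup_{x\in S_{k-1}}\Phi_k(x),$$
adding the weights of branches that reach the same point. The points are copies of seed values, so gradients pass only through the weights.

Step $k$ evaluates
$$M_k=\sum_{x\in S_{k-1}}|\mathcal Y_k(x)|$$
Hastings ratios, where the ordinary chain evaluates one. For each stored point and coordinate it also scans $O((1+m^2+\sigma^2)/\sigma)$ scalar trials in expectation. These require no further evaluations of the target.

**Theorem 3.3 (Exactness and regularity).**

1. Almost surely, for every $k$ and every $\theta$, the measure $\mu_k$ is supported on a fixed finite set in a neighbourhood of $\theta$. Its weights are locally Lipschitz, and $C^\infty$ with Barker's rule.
2. The random path measure $\mu_0(x_0)\prod_{s\le k}A_s(x_{s-1},x_s)$ has the law of $(X_0,\dots,X_k)$ as its mean. For tame $f$ and admissible $r$,
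$$\mathbb E\,\partial^r(\mu_kf)=\partial^r\,\mathbb Ef(\theta,X_k)$$
for almost every $\theta$, and for every $\theta$ with Barker's rule.
3. For any first-order partial derivative $\partial$,
$$\mathbb EM_k\le e^{60d\delta k},\qquad \mathbb E\|\partial\mu_k\|_{\ell^1}^2\le\frac{C_0\,dk}{\delta}\sum_{s\le k}I_s .$$
Here $C_0$ depends only on $\chi$ and, with $Y_s$ the proposal of the ordinary chain,
$$I_s=\mathbb E\Big[(1+\sigma_s^{-2})\big(|\partial m_s(X_{s-1})|^2+d|\partial\sigma_s|^2\big)+|\partial z_s(X_{s-1},Y_s)|^2\Big].$$
The derivatives in $I_s$ are taken with the states held fixed.

For $\varepsilon\le1$ and $\delta=\varepsilon/(60dK)$, the overhead over $K$ steps is at most $e^\varepsilon$, and the second moment of the derivative is $O(d^2K^3\max_sI_s/\varepsilon)$. No product of Jacobians appears in this bound.

### 3.3 Guarantees uniform in the number of steps

Theorem 3.3 makes no use of merging. Under the drift condition, merging offsets splitting, and $\delta$ can be chosen independently of $K$. For a tame family $(f_k)$, put
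$$\widehat F_K(\theta)=\frac1K\sum_{k=0}^K\mu_kf_k,\qquad F_K(\theta)=\frac1K\sum_{k=0}^K\mathbb Ef_k(\theta,X_k).$$

**Theorem 3.4 (Constant overhead and Monte Carlo rate).** Assume the drift condition. There is $\delta_0>0$ such that the following hold for all $\delta\le\delta_0$, with constants $C$ independent of $k$, $K$, $\theta$ and $\delta$.

1. $\mathbb E|S_k|\le1+C\delta$ and $\mathbb EM_k\le1+C\delta$.
2. For $t\ge2$ and admissible $r\neq0$,
$$\|\widehat F_K-F_K\|_{L^t}\le\frac C{\sqrt K},\qquad \|\partial^r\widehat F_K-\mathbb E\,\partial^r\widehat F_K\|_{L^t}\le\frac{C\,\delta^{1/t-|r|}}{\sqrt K}.$$
In particular, $\mathbb E|\nabla\widehat F_K-\nabla F_K|^2\le C/(\delta K)$ for almost every $\theta$.
3. $\mathbb E\sup_{\theta\in\Theta}|\widehat F_K-F_K|^2\le C_\delta/K$. With Barker's rule, the same holds for every derivative of $\widehat F_K-F_K$.

The constants depend on the kernels only through the bounds in Definitions 2.1 and 2.2, so the kernels may also depend on $K$. By part 3, one seed approximates the whole objective. With Barker's rule, it also approximates the gradient and Hessian everywhere on $\Theta$.

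Taking $\delta$ proportional to a small $\varepsilon$ gives overhead $1+\varepsilon$ and gradient variance $O(1/(\varepsilon K))$. This is optimal for the class of test functions covered, even among samplers whose atoms move with $\theta$.

**Proposition 3.5 (Lower bound).** Fix $\theta$, a partial derivative $\partial$, and a Borel set $B$ with $|\partial\,\mathbb P(X_k\in B)|\ge c>0$ for $1\le k\le K$. Let $\nu_k$ be any random, finitely supported probability measures depending on the parameter. Assume that $\nu_k(B)$ is almost surely differentiable at $\theta$, and that
$$\mathbb E\,\partial\nu_k(B)=\partial\,\mathbb P(X_k\in B),\qquad \frac1K\sum_{k=1}^K\mathbb E|\operatorname{supp}\nu_k|\le1+\varepsilon .$$
Then $\varepsilon>0$, and for some choice of $f_k\in\{\mathbf 1_B,-\mathbf 1_B\}$,
$$\operatorname{Var}\Big(\partial\,\frac1K\sum_{k=1}^K\nu_kf_k\Big)\ge\frac{c^2}K\Big(\frac1\varepsilon-1\Big).$$

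The hypothesis on $B$ holds, for example, for $B=(0,\infty)$ and the Metropolis chain whose target and proposal are both $\mathcal N(\theta,1)$. This chain satisfies the drift condition with $V(x)=e^{|x|}$.

### 3.4 Applications

**Annealed importance sampling.** In the setting of Section 2.2, define $\widehat L_K=K^{-1}\sum_{k<K}\mu_k\ell$.

**Corollary 3.6.** Suppose that the MH kernels for $(\pi_\beta)_{\beta\in[0,1]}$ are tame and satisfy the drift condition, uniformly in $\beta$, and let $\delta\le\delta_0$. Then $\widehat L_K$ is almost surely locally Lipschitz, has mean $L_K$, and uses at most $(1+C\delta)K$ Hastings ratios in expectation. Moreover,
$$0\le\log Z-L_K\le\frac CK,\qquad \mathbb E\big|\nabla\widehat L_K-\nabla\log Z\big|^2\le\frac C{\delta K},$$
the second bound holding for almost every $\theta$.

By Theorem 3.3(2), multiplying the weights by $e^{\ell/K}$ at times $0,\dots,K-1$ also gives a locally Lipschitz unbiased estimate of $Z$ itself.

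We now check the drift condition for a concrete class. Let $\pi_0=\mathcal N(0,I)$, let $\ell$ and $\nabla_x\ell$ be tame, and let $\nabla_x\ell$ be bounded. This covers Bayesian logistic regression and mixtures of unit-covariance Gaussians, which may be multimodal. Take $V(x)=e^{|x|}$ and $\xi\sim\mathcal N(0,I)$. Since $PV$ is locally bounded, it suffices to show that $\limsup_{|x|\to\infty}PV(x)/V(x)<1$, uniformly in $\theta$ and $\beta$.

**MALA.** Here $y=(1-h)x+h\beta\nabla_x\ell(x)+\sqrt{2h}\,\xi$, with a tame step size $h(\theta)\in[h_0,1]$ and $h_0>0$. Expanding the Hastings ratio gives
$$z=\tfrac h4\big(|x|^2-|y|^2\big)+O(1+|x|+|y|).$$
For bounded $\xi$ this tends to $+\infty$ uniformly as $|x|\to\infty$, so the rejection probability tends to zero. Also $\mathbb EV(y)\le Ce^{(1-h)|x|}$. Hence $PV/V\to0$.

**Random-walk Metropolis.** Here $y=x+\sigma\xi$ and $z=-\sigma\langle x,\xi\rangle+O(|\xi|+|\xi|^2)$. Let $\xi_1$ be the component of $\xi$ along $x$. As $|x|\to\infty$, the acceptance probability tends to $\mathbf 1\{\xi_1<0\}$ and $|y|-|x|\to\sigma\xi_1$. Dominated convergence gives
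$$PV/V\to1+\mathbb E\big[e^{\sigma\xi_1}-1;\ \xi_1<0\big]$$
uniformly, and this limit is bounded away from one. Both verifications apply to either acceptance rule.

## 4 Conclusions

The Metropolis–Hastings correction is compatible with pathwise differentiation once a state may occasionally be replaced by several weighted states. The law of the chain is preserved in the mean, and the trade-off between extra states and gradient variance is determined up to constants.

Two limitations remain. The construction uses Gaussian proposal densities and does not cover multi-step Hamiltonian proposals. The constants of Theorem 3.4 come from a drift and minorization argument and may be exponential in $d$; the polynomial guarantee is that of Theorem 3.3.

## A Related work

**Differentiable samplers.** Geffner and Domke (2021) and Zhang et al. (2021) identify the accept–reject step as the obstacle to differentiable AIS and remove it; see also Jankowiak and Phan (2022). The bound remains valid without the correction. Zhang et al. prove that its gap is $O(K^{-1/2})$ for Bayesian linear regression. Corollary 3.6 keeps the $O(1/K)$ gap of corrected AIS and allows non-Gaussian targets. Zoltowski et al. (2021) avoid the accept–reject step by differentiating a slice sampler instead.

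**Gradient estimators for corrected chains.** Thin et al. (2021) treat the acceptance decisions with score-function terms. The closest work is that of Arya et al. (2024), who follow an alternative chain after a reversed decision until it recouples, and prove consistency and a central limit theorem. The use of recoupling to control an MH gradient, and the pointwise $K^{-1/2}$ rate, are theirs. In both works the sampled objective remains discontinuous. Here the gradient is the derivative of the sampled objective, and the bounds hold for finite $K$, for time-dependent kernels and, with Barker's rule, for derivatives of every order uniformly over $\Theta$. Reweighting a chain run at one reference parameter (Geyer and Thompson, 1992) also gives a smooth objective, but its importance weights degenerate away from that parameter.

**Smoothing of threshold decisions.** Definition 3.1 is an instance of conditional Monte Carlo (Gong and Ho, 1987; Fu and Hu, 1997), with conditioning chosen so that almost all decisions stay determined. Interpolation is used to give continuity to a thresholded output by Malik and Pitt (2011) for resampling, and by Ferrari et al. (2026) for the endpoints of zigzag barcodes. Gumbel-softmax relaxations (Jang et al., 2017; Maddison et al., 2017) also soften comparisons, but change the expectation being computed.

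**Coalescence.** Merging trajectories through shared randomness goes back to exact sampling (Propp and Wilson, 1996; Murdoch and Green, 1998). Rejection sampling from a shared sequence of trials appears there and in Kleinberg and Tardos (2002). The Lyapunov functions in Lemma C.3 adapt the argument of Hairer and Mattingly (2011) to a set of branches.

## B Further background

We use three standard facts.

**(F1)** Let $Y\in L^t$, $t\ge2$, be a function of independent variables $\omega_0,\dots,\omega_K$. Let $Y^{(j)}$ be obtained by replacing $\omega_j$ with an independent copy. Then
$$\|Y-\mathbb EY\|_{L^t}^2\le C_t\sum_j\|Y-Y^{(j)}\|_{L^t}^2 .$$
This is the inequality of Burkholder (1973) for the Doob martingale, followed by the inequalities of Minkowski and Jensen.

**(F2)** On a bounded open convex subset of $\mathbb R^n$, a locally Lipschitz $g$ satisfies $\sup|g|^t\le C\int(|g|^t+|\nabla g|^t)$ for $t>n$. A smooth $g$ satisfies $\sup|g|\le C\sum_{|r|\le n+1}\int|\partial^rg|$ (Adams and Fournier, 2003, Theorem 4.12).

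**(F3)** If $PV\le\lambda V+b$ and $\pi$ is an invariant probability measure of $P$, then $\pi(V)\le b/(1-\lambda)$. Indeed, $\pi(V\wedge u)\le\pi\big((\lambda^kV+b/(1-\lambda))\wedge u\big)$ by Jensen's inequality; let $k$ and then $u$ tend to infinity.

## C Theoretical details

For a finite set $S$, write $g[S]=\sum_{x\in S}g(x)$. Constants $C<\infty$ and $\rho\in(0,1)$ may increase from line to line. They may depend on the dimensions, the bounds in the assumptions and the orders of derivatives and moments, but not on time indices, $\theta$ or $\delta$.

### C.1 Proofs of Section 3.1

**Lemma C.1.** At bias $p$, we have $\mathbb Ec_J(p)=p$ and $\mathbb P(\text{open})\le5\delta p$. Consequently,
$$(1-5\delta)p\le\mathbb P(\text{heads})\le p\le\mathbb P(\text{not tails})\le(1+5\delta)p .$$
For $i\ge1$, the $i$-th derivative of $c_J$ with respect to $\log p$ vanishes unless the coin is open, and is bounded by $C_i\delta^{-i}$ with $C_i$ depending only on $i$ and $\chi$.

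*Proof.* The mean is $\sum_j\int_0^p\chi_j=p$. To generate $J$, draw $U$ uniformly and choose $j$ with probability $\chi_j(U)$. If the coin is open, $U$ and $p$ both lie in $[\underline u_J,\overline u_J]$, so $|\log(U/p)|\le2\delta$. This has probability at most $2p\sinh(2\delta)\le5\delta p$. The displayed inequalities follow from $\mathbf 1\{\text{heads}\}\le c_J\le\mathbf 1\{\text{not tails}\}$.

Finally,
$$\frac{d}{dv}c_j(e^v)=\frac{e^v\chi(-v/\delta-j)}{\kappa_j}.$$
We have $\kappa_j\ge\delta\underline u_j\int_0^1\chi=\delta\underline u_j/2$, and $e^v\le e^{2\delta}\underline u_j$ on the support. Each further derivative costs a factor $O(1/\delta)$. ∎

### C.2 Proofs of Section 3.2

Almost surely, every sequence of trials contains, for each $j$, a trial with $|W|\le1$ and coin index at least $j$. On this event the lists terminate for all $x$ and $\theta$ simultaneously. We work on it from now on.

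Let $O_k(x)$ be the event that some coin inspected in forming $A_k(x,\cdot)$ is open. Put
$$N_k(x)=1+|x|+\sum_{i\le d}\ \sum_{w\in\text{list }i}(1+|w|).$$
Every point of $\Phi_k(x)$ has norm at most $N_k(x)$. We drop the index $k$ in the next lemma.

**Lemma C.2 (One step).** Fix $x$, $\theta$ and a measurable $g\ge0$.

(a) $\mathbb E\,Ag(x)=Pg(x)$ and $\mathbb E|\mathcal Y(x)|\le1+20d\delta$.

(b) Outside $O(x)$, the set $\Phi(x)$ is a singleton and $g[\Phi(x)]=Ag(x)$. Moreover,
$$\mathbb E\big[g[\Phi(x)];\,O(x)\big]\le30d\delta\,\big(Pg(x)+g(x)\big).$$

(c) For admissible $r$, the signed measure $\partial^rA(x,\cdot)$ is supported on $\Phi(x)$. If $r\ne0$, it has total mass zero and
$$\|\partial^rA(x,\cdot)\|_{\ell^1}\le C\delta^{-|r|}N(x)^C\,\mathbf 1_{O(x)} .$$

(d) For each $t\ge1$, $\mathbb EN(x)^t\le C(1+|x|)^C$ and $\mathbb E[N(x)^t;O(x)]\le C\delta(1+|x|)^C$.

*Proof.* Fix a coordinate. Let $\varphi$ be its Gaussian proposal density and $\bar p=\mathbb Ep(W)$. By Lemma C.1, the mean of its weighted list is
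$$\sum_{l\ge1}(1-\bar p)^{l-1}\bar p\,\varphi=\varphi .$$
The coordinates and the acceptance coin are independent, so $\mathbb EA=P$.

The trials that are not tails form an i.i.d. sequence. By Lemma C.1, such a trial is heads with value in $dw$ with probability at most $\varphi(w)dw$. It is open with value in $dw$ with probability at most $5\delta\varphi(w)dw$. Therefore
$$\mathbb P\big(\text{the list has length }L\text{ and entries in }dw_1,\dots,dw_L\big)\le(5\delta)^{L-1}\prod_{l\le L}\varphi(w_l)\,dw_l. \tag{2}$$

On the event that the lists have lengths $L_1,\dots,L_d$, the mean counting measure of the candidates is thus at most $\prod_iL_i(5\delta)^{L_i-1}$ times $q(x,\cdot)$. This coefficient equals one when all lengths are one. Its sum over all other choices of lengths is
$$(1-5\delta)^{-2d}-1\le20d\delta .$$
This completes (a).

The first claim of (b) follows from the construction. For the second, the event $O(x)$ occurs in two ways.

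- Some list has length at least two. Each candidate $y$ is then retained with conditional probability at most $\frac54a(x,y)$. Retained candidates contribute at most $25d\delta\int gaq$.
- All lists have length one and the acceptance coin is open. The candidate contributes at most $5\delta\int gaq$.

Likewise $\mathbb P(O(x))\le25d\delta$, so the point $x$ contributes at most $25d\delta\,g(x)$. Since $\int gaq\le Pg(x)$, (b) follows.

For (c), heads and tails are strict inequalities, so they persist under small changes of $\theta$. This gives the claim about the support. That the weights sum to one is a polynomial identity in the values of the open coins, so their derivatives sum to zero. The measure $A(x,\cdot)$ is a sum of at most $2N^d$ atoms. Each weight is a product of at most $N$ factors $c$ or $1-c$ from open coins. By tameness and (1), the admissible derivatives of the logarithms of their biases are bounded by $CN^C$. Lemma C.1 and the chain and product rules give the bound.

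For (d), put $\Lambda=\sum_iL_i$. By (2), a given choice of lengths contributes at most $C(5\delta)^{\Lambda-d}\Lambda^t(1+|x|)^C$ to $\mathbb EN^t$. Since $5\delta\le1/4$, these terms are summable, and those with $\Lambda>d$ sum to at most $C\delta(1+|x|)^C$. When $\Lambda=d$, the event $O(x)$ has conditional probability at most $5\delta$ given the lists. ∎

**Proof of Theorem 3.3.**

*Part 1.* Only finitely many coins are inspected up to step $k$, and heads and tails persist near $\theta$. So $\mu_k$ is locally supported on $S_k$, with weights that are polynomials in the coin values. Each coin value is a smooth function of the logarithm of its bias. That logarithm is smooth in $\theta$, except for $\min\{0,z_s\}$ under the Metropolis rule, which is locally Lipschitz.

*Part 2.* The first claim follows from Lemma C.2(a) and the independence of the seeds.

By Lemma C.2(c) and (d), for fixed $\delta$, the mean of the kernel $|\partial^rA_s|$ maps polynomially bounded functions to polynomially bounded functions, uniformly in $\theta$. The product rule and independence then give $\sup_\theta\mathbb E|\partial^r(\mu_kf)|<\infty$. Integrating along segments and applying Fubini's theorem proves the identity for $|r|=1$ and almost every $\theta$. With Barker's rule, (F2) gives $\mathbb E\sup_\theta|\partial^r(\mu_kf)|<\infty$ for all $r$, so dominated convergence applies at every $\theta$.

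*Part 3.* Lemma C.2(b) with $g=1$ gives $\mathbb E|\Phi_k(x)|\le1+60d\delta$. With Lemma C.2(a), this bounds $\mathbb EM_k$.

In the rest of this proof, constants depend only on $\chi$. The derivative of a weighted list with respect to one coin value has $\ell^1$ norm at most $2$. Let $H_i$ be the sum of $|\partial c_l|$ over the open trials of coordinate $i$. Then
$$\|\partial A(x,\cdot)\|_{\ell^1}\le2\sum_{i\le d}H_i+2\sum_yQ(x,y)\,\big|\partial\, c_J(a(x,y))\big|. \tag{3}$$
By (2), Lemma C.1 and the Cauchy–Schwarz inequality,
$$\mathbb EH_i^2\le\frac C{\delta^2}\sum_{L\ge2}(L-1)^2(5\delta)^{L-1}\int|\partial\log p|^2\varphi\le\frac C\delta\int|\partial\log p|^2\varphi .$$
With $\xi=(w-m)/\sigma$, formula (1) gives
$$|\partial\log p|\le(1+|\xi|/\sigma)|\partial m|+(1+\xi^2/\sigma)|\partial\sigma| .$$
By Jensen's inequality, Lemma C.1 and $|\partial\log a|\le|\partial z|$, the last sum in (3) has second moment at most $C\delta^{-1}\int|\partial z|^2q$.

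Square (3), which has $d+1$ terms, and use that $\mathbb E\mu_{s-1}$ is the law of $X_{s-1}$. We obtain
$$\mathbb E\sum_x\mu_{s-1}(x)\,\|\partial A_s(x,\cdot)\|_{\ell^1}^2\le\frac{Cd}{\delta}I_s .$$
Finally, $\partial\mu_k=\sum_{s\le k}\mu_{s-1}(\partial A_s)A_{s+1}\cdots A_k$, and Markov kernels do not increase the $\ell^1$ norm. The inequalities of Cauchy–Schwarz and Jensen finish the proof. ∎

### C.3 Proofs of Section 3.3

We now assume the drift condition. Given a non-empty finite set $T$ and a time $s$, let $T_s=T$ and $T_k=\Phi_k(T_{k-1})$ for $k>s$. Let $\tau$ be the first time $k\ge s$ with $|T_k|=1$.

**Lemma C.3 (Merging).** There is $\delta_0>0$ such that, for $\delta\le\delta_0$ and $k\ge s$,
$$\mathbb EV[T_k]\le C\,V[T],\qquad \mathbb E\big[V[T_k];\,\tau>k\big]\le C\rho^{k-s}V[T].$$

*Proof.* **Step 1 (a merging event).** Fix a radius $R$. By tameness, there is $u_R>0$ that bounds from below all biases $p(w)$ and $a_k(x,y)$ with $|x|\le R$, $|w|\le1$ and $y\in[-1,1]^d$, for all $k$ and $\theta$.

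Let $E_R$ be the event that the first trial of every coordinate has $|W|\le1$, and that these $d$ coins and the acceptance coin are all heads at bias $u_R$. By Lemma C.1,
$$\mathbb P(E_R)\ge\eta_R:=2^{-d}(u_R/2)^{d+1}.$$
On $E_R$, the sets $\Phi_k(x)$ with $|x|\le R$ all equal the same singleton in $[-1,1]^d$.

**Step 2 (drift for sets).** Choose $R$ so that $P_kV(x)\le\frac{1+\lambda}2V(x)$ for $|x|>R$. Put $\gamma=\eta_R/(2b)$ and $v=1+\gamma V$. Since $V\ge1$, there is $\lambda_1<1$ such that
$$\begin{aligned}
\mathbb E\,A_kv(x)&\le1+\gamma\tfrac{1+\lambda}2V(x)\le\lambda_1v(x) &&\text{for }|x|>R,\\
\mathbb E[A_kv(x);E_R^c]&\le1-\eta_R+\gamma\big(\lambda V(x)+b\big)\le\lambda_1v(x)&&\text{for }|x|\le R .
\end{aligned}$$
By Lemma C.2(b), $v[\Phi_k(x)]\le A_kv(x)+v[\Phi_k(x)]\mathbf 1_{O_k(x)}$. As $P_kv\le2v$, the last term has mean at most $90d\delta\,v(x)$.

On $E_R$, the points of $T$ in the ball of radius $R$ contribute in total at most $b_1:=\sup_{[-1,1]^d}v$, however many they are. Choose $\delta_0$ with $\lambda_2:=\lambda_1+90d\delta_0<1$. Summing over $x\in T$ gives
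$$\mathbb E\,v[\Phi_k(T)]\le\lambda_2\,v[T]+b_1. \tag{4}$$
Since $\gamma V\le v\le(1+\gamma)V$, iterating (4) proves the first claim.

**Step 3 (return to a singleton).** Choose $R'$ so that every $T$ with $v[T]\le2b_1/(1-\lambda_2)$ lies in the ball of radius $R'$. Put $\gamma'=\eta_{R'}/(2b_1)$ and
$$\Psi(T)=(1+\gamma'v[T])\,\mathbf 1\{|T|\ge2\}.$$
If $v[T]\le2b_1/(1-\lambda_2)$, then Step 1 and (4) give
$$\mathbb E\Psi(\Phi_k(T))\le1-\eta_{R'}/2+\gamma'\lambda_2v[T].$$
Otherwise (4) gives
$$\mathbb E\Psi(\Phi_k(T))\le1+\gamma'\tfrac{1+\lambda_2}2v[T].$$
For $|T|\ge2$, both bounds are at most $\rho\Psi(T)$ for a fixed $\rho<1$. Hence $\mathbb E[\Psi(T_k);\tau>k]\le\rho^{k-s}\Psi(T)$, which proves the second claim. ∎

From now on $\delta\le\delta_0$. Write $\operatorname{osc}_Tg=\max_{x,y\in T}|g(x)-g(y)|$.

**Lemma C.4 (Forgetting of derivatives).** For tame $f$, admissible $r$, $t\ge1$ and $k\ge s$,
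$$\mathbb E\big(\operatorname{osc}_T\,\partial^r(A_{s+1}\cdots A_kf)\big)^t\le C\delta^{-|r|t}\rho^{k-s}V[T].$$

*Proof.* Take $x,y\in T$. The product rule writes the difference of the values at $x$ and $y$ as a sum of $(k-s+1)^{|r|}$ terms
$$(\mathbf e_x-\mathbf e_y)(\partial^{r_{s+1}}A_{s+1})\cdots(\partial^{r_k}A_k)\,\partial^{r'}f,$$
whose multi-indices add up to $r$. By Lemma C.2(c), the signed measure obtained at time $j$ in such a product has mass zero and is supported on $T_j$. It is therefore zero if $T_j$ is a singleton. So every term vanishes unless $\tau>k$.

Let $N_*$ be the largest of the numbers $N_j(x')$, for $s<j\le k$ and $x'\in T_{j-1}$, and $1+|x'|$, for $x'\in T_k$. At most $|r|$ kernels in each term are differentiated, and the others are Markov. Thus the oscillation is at most
$$C(k-s+1)^{|r|}\delta^{-|r|}N_*^C\,\mathbf 1\{\tau>k\}.$$

For any fixed $t'$, bound $N_*^{t'}$ by the sum of the corresponding powers. Since $V$ dominates polynomials, Lemmas C.2(d) and C.3 give $\mathbb EN_*^{t'}\le C(k-s+1)V[T]$. Lemma C.3 also gives $\mathbb P(\tau>k)\le C\rho^{k-s}V[T]$. Apply the Cauchy–Schwarz inequality, and absorb the powers of $k-s+1$ by increasing $\rho$. ∎

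**Proof of Theorem 3.4.** Lemma C.3 gives $\sup_k\mathbb EV[S_k]\le C$.

*Part 1.* If $|S_k|\ge2$, let $s-1$ be the last earlier time at which the set was a singleton $\{x\}$. Then $O_s(x)$ occurred. Lemmas C.3 and C.2(b) give
$$\mathbb E\big[|S_k|;\,|S_k|\ge2\big]\le\sum_{s\le k}C\rho^{k-s}\,\delta\,\mathbb EV[S_{s-1}]\le C\delta .$$
The bound on $\mathbb EM_k$ follows from Lemma C.2(a).

*Part 2.* Let $D=1$ if $r=0$, and $D=\delta^{1/t-|r|}\ge1$ otherwise. For $1\le s\le k$, define
$$h_{s,k}=\sum_{0\ne r'\le r}\binom r{r'}(\partial^{r'}A_s)\,\partial^{r-r'}(A_{s+1}\cdots A_kf_k),\qquad h_{k+1,k}=\partial^rf_k .$$
The function $h_{s,k}$ depends only on $\omega_s,\dots,\omega_k$. Grouping the terms of the product rule by their first differentiated factor gives
$$\partial^r\widehat F_K=\frac1K\sum_{k=0}^K\sum_{s=1}^{k+1}\mu_{s-1}h_{s,k}. \tag{5}$$

For $r'\neq0$ and any $g$, Lemma C.2(c) gives
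$$|(\partial^{r'}A_s)g(x)|\le C\delta^{-|r'|}N_s(x)^C\,\mathbf 1_{O_s(x)}\operatorname{osc}_{\Phi_s(x)}g .$$
Apply the Cauchy–Schwarz inequality, and then Lemma C.4 with exponent $2t$, conditionally on $\omega_s$. For $s\le k$ this yields
$$\mathbb E|h_{s,k}(x)|^t\le C\delta^{-|r|t}\rho^{k-s}\;\mathbb E\big[N_s(x)^C;O_s(x)\big]^{1/2}\;\mathbb E\big[V[\Phi_s(x)];O_s(x)\big]^{1/2}.$$
Both expectations on the right are at most $C\delta V(x)$, by Lemma C.2(d) and (b). Hence
$$\mathbb E|h_{s,k}(x)|^t\le CD^t\rho^{k-s}V(x). \tag{6}$$
By tameness, (6) also holds for $s=k+1$.

Now replace $\omega_j$ by an independent copy, and mark the resulting objects with a tilde. There are three cases for the term $(s,k)$ of (5).

- If $k<j$, it does not change.
- If $s\le j\le k$, Jensen's inequality, independence and (6) bound its $L^t$ norm by $CD\rho^{(k-s)/t}$. The change is at most twice as large.
- If $j<s$, it changes by $(\mu_{s-1}-\tilde\mu_{s-1})h_{s,k}$. Start the set $T=S_j\cup\tilde S_j$ at time $j$. Both measures are supported on $T_{s-1}$, and they coincide unless $\tau>s-1$. Independence, (6) and Lemma C.3 bound the $t$-th moment of the change by
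$$CD^t\rho^{k-s}\,\mathbb E\big[V[T_{s-1}];\,\tau>s-1\big]\le CD^t\rho^{k-j}.$$

In each of the last two cases, the $L^t$ norms sum over $(s,k)$ to at most $CD\sum_{i\ge0}(i+1)\rho^{i/t}\le CD$. So resampling one seed changes $\partial^r\widehat F_K$ by at most $CD/K$ in $L^t$, and (F1) gives the stated bounds. The statement about $\nabla F_K$ follows from Theorem 3.3(2).

*Part 3.* Apply (F2) with $t>\max\{n,2\}$ to $\widehat F_K-F_K$, take expectations, and use part 2. With Barker's rule, apply the same argument to each derivative. ∎

**Proof of Proposition 3.5.** Let $G_k=\partial\nu_k(B)$ and $\varepsilon_k=\mathbb P(|\operatorname{supp}\nu_k|\ge2)$, so that $\sum_k\varepsilon_k\le K\varepsilon$.

If $\nu_k$ has one atom at $\theta$, then $\nu_k(B)\in\{0,1\}$ there. This is an extreme value, so $G_k=0$. Since $\mathbb EG_k\ne0$, we have $\varepsilon_k>0$. The Cauchy–Schwarz inequality gives $(\mathbb EG_k)^2\le\varepsilon_k\mathbb EG_k^2$, and hence $\operatorname{Var}G_k\ge c^2(1/\varepsilon_k-1)$.

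The average of $\operatorname{Var}(K^{-1}\sum_k\pm G_k)$ over all choices of signs is $K^{-2}\sum_k\operatorname{Var}G_k$. By convexity, $\sum_k1/\varepsilon_k\ge K/\varepsilon$, so some choice of signs satisfies the bound. ∎

### C.4 Proofs of Section 3.4

**Proof of Corollary 3.6.** By Theorems 3.3 and 3.4, it remains to show that
$$|\partial^r(L_K-\log Z)|\le C/K\qquad\text{for }|r|\le1,$$
almost everywhere when $|r|=1$.

The normalizing constants $\pi_0(e^{\beta\ell})$ lie between $e^{-\pi_0|\ell|}$ and $1+Z$, so they are bounded above and away from zero. Every $(\theta,\beta)$-derivative of $e^{\beta\ell}$ is bounded by $e^{\beta\ell}$ times a polynomial in $|x|$, and $\pi_\beta(V)\le C$ by (F3). So (F2) justifies differentiation under the integral sign. It also follows that every $(\theta,\beta)$-derivative of $\pi_\beta$ is a signed measure whose absolute value integrates $V^{1/2}$ to at most $C$.

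Put $\Delta_s=\pi_{(s-1)/K}-\pi_{s/K}$. Then $\partial^r\Delta_s$ has mass zero and
$$|\partial^r\Delta_s|(V^{1/2})\le C/K. \tag{7}$$
Since $P_s$ leaves $\pi_{s/K}$ invariant,
$$\mathbb E\,\ell(X_k)-\pi_{k/K}\ell=\sum_{s=1}^k\Delta_s(P_s\cdots P_k\ell). \tag{8}$$

Apply Lemma C.4 with $T=\{x,0\}$, $t=2$ and $\delta=\delta_0$, and take means using Theorem 3.3(2). This gives
$$\big|\partial^r(P_s\cdots P_k\ell)(x)-\partial^r(P_s\cdots P_k\ell)(0)\big|\le C\rho^{k-s}V(x)^{1/2}.$$
By (7) and the product rule, the $r$-th derivative of (8) is at most $CK^{-1}\sum_{s\le k}\rho^{k-s}\le C/K$ in absolute value.

Finally, $\partial^r\log Z=\int_0^1\partial^r(\pi_\beta\ell)\,d\beta$, and the integrand is Lipschitz in $\beta$, uniformly in $\theta$. The Riemann sum $K^{-1}\sum_{k<K}\partial^r(\pi_{k/K}\ell)$ therefore differs from $\partial^r\log Z$ by at most $C/K$. ∎
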